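# Composition of Quantum Pufferfish Privacy: A Proof by Expanding One Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Nuradha, Goldfeld, and Wilde on convexity, post-processing, and parallel composability of quantum pufferfish privacy (QPP). The difficult part of that theorem is composability against joint measurements. We prove it by writing down an operator that lies below both tensor products in the privacy constraint, and we check this by expanding one square. The argument needs no smoothing, fidelity estimates, semi-definite programming duality theorem, or reduction to pure states. It yields the parameters $(\varepsilon_1+\varepsilon_2,\ \delta_1+\delta_2-\delta_1\delta_2)$, which imply both guarantees of the original theorem and were previously obtained through a paired rank-one decomposition. The same construction covers adaptive composition.

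**Index Terms.** Composition, hockey-stick divergence, noncommutative minimum, pufferfish privacy, quantum differential privacy.

## I. Introduction

A privacy guarantee is most useful when it survives the release of several outputs. This requirement has shaped differential privacy [1], its pufferfish generalization [2], and quantum differential privacy [3], [4]. Nuradha, Goldfeld, and Wilde [5] brought these frameworks together under quantum pufferfish privacy (QPP). Their main structural result [5, Theorem 2] states that QPP against all measurements is preserved by mixing and post-processing, and that it composes in parallel with either of two pairs of parameters. A companion result [5, Theorem 1] treats restricted measurements.

One of the two pairs follows from a triangle inequality [4], but its $\delta$ grows exponentially with $\varepsilon$. The other has a $\delta$ independent of $\varepsilon$ and takes more work. Its proof in [5] passes from the Datta–Leditzky (DL) divergence [6] to the smooth max-relative entropy and back, using a form of the Datta–Renner lemma [7]. That lemma was later sharpened in [8].

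Whether the classical rule $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$ holds against joint measurements was still open in [9]. Nuradha, Bhalerao, Hirche, Wilde, and Xu [10] recently proved it, with the optimal $\delta$, by showing that the trace of the noncommutative minimum is super-multiplicative. Theirs is the work closest to ours. It rests on a structural lemma that splits any pair of positive semi-definite operators into rank-one pairs sharing an optimal test.

In this paper, we replace these arguments with one explicit formula.

### A. Motivation

Classical composition has a one-line proof. If $\ell_i=\min\{p_i,e^{\varepsilon_i}q_i\}$ has mass at least $1-\delta_i$, then $\ell_1\otimes\ell_2$ lies below both $p_1\otimes p_2$ and $e^{\varepsilon_1+\varepsilon_2}q_1\otimes q_2$, and it has mass at least $(1-\delta_1)(1-\delta_2)$.

The operator analog of $\ell_i$ can have negative eigenvalues, so the inequalities cannot be multiplied (see Example 1). Smoothing and rank-one decompositions both avoid this obstacle by passing to other operators. We keep the classical product and repair it with a term of trace zero.

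### B. Contributions

Our contribution is the formula in Lemma 2 and its verification. The only tools are the Jordan decomposition, cyclicity of the trace, and the inequality $X^2\le X$ for $0\le X\le I$.

From this lemma we obtain [5, Theorem 2] in full, with the optimal parameters of [10] and for any number of mechanisms. Those parameters are due to [10]; to our knowledge, the proof is new. To make the paper self-contained, we also prove [5, Theorem 1] and the DL formulation of QPP [5, Proposition 1]. These two are elementary, and we claim no novelty for them. Finally, we sharpen the adaptive composition bound of [5] and extend it to joint measurements.

### C. Organization

Section II fixes notation and recalls QPP. Section III expresses privacy through common lower bounds, and Section IV constructs such a bound for tensor products. Section V proves the properties of QPP mechanisms and compares the proof with earlier ones. Section VI concludes.

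## II. Preliminaries and Background

### A. Notation

As in [5], Hilbert spaces are finite dimensional. A state is a positive semi-definite (PSD) operator of unit trace, and a mechanism is a quantum channel. We write $\bar{\mathcal M}=\{M:0\le M\le I\}$ for the set of all measurement operators, and $\bar{\mathcal M}^k$ for this set on $k$ systems. The inverse of a PSD operator is taken on its support.

A Hermitian operator has the Jordan decomposition $H=H_+-H_-$, with $H_\pm\ge0$ and $H_+H_-=0$. A *common lower bound* of $A,B\ge 0$ is a Hermitian operator $L$, not necessarily PSD, with $L\le A$ and $L\le B$. One example is the *noncommutative minimum*
$$A\wedge B:=A-(A-B)_+=B-(A-B)_- .$$
The DL divergence [6] is
$$\overline{\mathsf D}^{\delta}(\rho\|\sigma):=\inf\{\gamma\in\mathbb R:\operatorname{Tr}[(\rho-e^\gamma\sigma)_+]\le\delta\}.$$

### B. Quantum Pufferfish Privacy

A framework $(\mathcal S,\mathcal Q,\Theta,\mathcal M)$ consists of:

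1. a family $\mathcal S$ of sets of states, called secrets;
2. a symmetric set $\mathcal Q\subseteq\mathcal S\times\mathcal S$ of pairs to be kept indistinguishable;
3. a set $\Theta$ of priors $P_X$ on finite ensembles $\{\rho^x\}_x$;
4. a set $\mathcal M\subseteq\bar{\mathcal M}$ of allowed measurement operators.

For a prior $P_X$ and a secret $\mathcal R$ of positive probability, let $\rho^{\mathcal R}:=\mathbb E[\rho^X\mid\rho^X\in\mathcal R]$. We call $(\rho^{\mathcal R},\rho^{\mathcal T})$ an *admissible pair* if it arises from some $P_X\in\Theta$ and $(\mathcal R,\mathcal T)\in\mathcal Q$ with $P_X(\mathcal R),P_X(\mathcal T)>0$.

**Definition 1 (QPP [5]).** Let $\varepsilon\ge0$ and $\delta\in[0,1]$. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M)$ if
$$\operatorname{Tr}[M\mathcal A(\rho^{\mathcal R})]\le e^\varepsilon\operatorname{Tr}[M\mathcal A(\rho^{\mathcal T})]+\delta \tag{1}$$
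for every admissible pair and every $M\in\mathcal M$.

Condition (1) persists when $\varepsilon$ or $\delta$ is increased, and it holds trivially if a bound below produces $\delta\ge1$. Parallel composition concerns independent inputs. In the composed framework, written with $\mathcal Q^{(k)}$ in place of $\mathcal Q$, the admissible pairs have the form
$$\Big(\bigotimes_{i=1}^k\rho^{\mathcal R_i},\ \bigotimes_{i=1}^k\rho^{\mathcal T_i}\Big),$$
with each $(\rho^{\mathcal R_i},\rho^{\mathcal T_i})$ admissible.

## III. Equivalent Formulation of QPP with Common Lower Bounds

The following fact is standard in binary hypothesis testing [11]–[13].

**Lemma 1 (Tests and lower bounds).** *For $A,B\ge0$,*
$$\max_{M\in\bar{\mathcal M}}\operatorname{Tr}[M(A-B)]=\operatorname{Tr}[(A-B)_+]=\min_L\operatorname{Tr}[A-L],$$
*where $L$ ranges over the common lower bounds of $A$ and $B$. The minimum is attained at $L=A\wedge B$.*

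*Proof.* For all such $M$ and $L$, we have $\operatorname{Tr}[M(A-B)]\le\operatorname{Tr}[M(A-L)]\le\operatorname{Tr}[A-L]$. Both ends equal $\operatorname{Tr}[(A-B)_+]$ when $M$ projects onto the support of $(A-B)_+$ and $L=A\wedge B$. ∎

We say that an ordered pair of states $(\rho,\sigma)$ is *$(\varepsilon,\delta)$-close* if $\operatorname{Tr}[M\rho]\le e^\varepsilon\operatorname{Tr}[M\sigma]+\delta$ for all $M\in\bar{\mathcal M}$. A mechanism is thus QPP against all measurements exactly when it maps admissible pairs to close pairs.

**Proposition 1 (Equivalent formulations).** *For states $\rho$ and $\sigma$, the following are equivalent:*

1. *$(\rho,\sigma)$ is $(\varepsilon,\delta)$-close;*
2. *$\operatorname{Tr}[\rho\wedge e^\varepsilon\sigma]\ge1-\delta$;*
3. *$\rho$ and $e^\varepsilon\sigma$ have a common lower bound of trace at least $1-\delta$;*
4. *$\overline{\mathsf D}^\delta(\rho\|\sigma)\le\varepsilon$.*

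*Proof.* Let $f(\gamma):=\operatorname{Tr}[(\rho-e^\gamma\sigma)_+]$. By Lemma 1, each of Items 1–3 says that $f(\varepsilon)\le\delta$. So does Item 4, because $f$ is continuous and, by Lemma 1, non-increasing. ∎

## IV. A Common Lower Bound for Tensor Products

For $i\in\{1,2\}$, fix PSD operators $A_i,B_i$ on a space $\mathcal H_i$, and set
$$P_i:=(A_i-B_i)_+,\qquad N_i:=(A_i-B_i)_-,$$
$$S_i:=A_i+N_i=B_i+P_i,\qquad C_i:=N_iS_i^{-1}P_i .$$
The operators $A_i,B_i,P_i,N_i$ all lie between $0$ and $S_i$. Their supports are therefore contained in that of $S_i$, and no invertibility assumption is needed.

**Lemma 2 (Corrected product of minima).** *The Hermitian operator*
$$\boxed{\,L:=(A_1\wedge B_1)\otimes(A_2\wedge B_2)-C_1\otimes C_2^\dagger-C_1^\dagger\otimes C_2\,} \tag{2}$$
*is a common lower bound of $A_1\otimes A_2$ and $B_1\otimes B_2$, and*
$$\operatorname{Tr}[L]=\operatorname{Tr}[A_1\wedge B_1]\,\operatorname{Tr}[A_2\wedge B_2].$$

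*Proof.* Since $P_iN_i=0$, cyclicity gives $\operatorname{Tr}[C_i]=0$, which proves the trace formula.

Exchanging $A_i$ with $B_i$ for both $i$ swaps $P_i$ and $N_i$, fixes $S_i$ and $A_i\wedge B_i$, and replaces $C_i$ by $C_i^\dagger$. It therefore fixes $L$, so it suffices to show that $L\le A_1\otimes A_2$.

Let $K_i:=A_iS_i^{-1}$. Then
$$C_i=P_i-K_iP_i,\qquad K_iP_iK_i^\dagger\le A_iS_i^{-1}A_i\le A_i . \tag{3}$$
The equality uses $N_i=S_i-A_i$, and the first inequality uses $P_i\le S_i$. The second is $X^2\le X$ for $0\le X:=S_i^{-1/2}A_iS_i^{-1/2}\le I$, conjugated by $S_i^{1/2}$.

Now let
$$G:=K_1\otimes I+I\otimes K_2-I\otimes I,$$
and expand $G(P_1\otimes P_2)G^\dagger$. The three diagonal terms are $K_1P_1K_1^\dagger\otimes P_2$, $\;P_1\otimes K_2P_2K_2^\dagger$, and $P_1\otimes P_2$. The six cross terms are
$$K_1P_1\otimes P_2K_2^\dagger-K_1P_1\otimes P_2-P_1\otimes P_2K_2^\dagger=C_1\otimes C_2^\dagger-P_1\otimes P_2$$
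and the adjoint of this expression. Hence
$$\begin{aligned}
0&\le G(P_1\otimes P_2)G^\dagger\\
&=K_1P_1K_1^\dagger\otimes P_2+P_1\otimes K_2P_2K_2^\dagger-P_1\otimes P_2+C_1\otimes C_2^\dagger+C_1^\dagger\otimes C_2\\
&\overset{(a)}{\le}A_1\otimes P_2+P_1\otimes A_2-P_1\otimes P_2+C_1\otimes C_2^\dagger+C_1^\dagger\otimes C_2\\
&\overset{(b)}{=}A_1\otimes A_2-L,
\end{aligned}$$
where (a) follows from (3) and $P_i\ge0$, and (b) from $A_i\wedge B_i=A_i-P_i$. ∎

**Example 1 (Need for the correction).** For both $i$, take the following multiples of pure states:
$$A_i=\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad B_i=\begin{pmatrix}1&2\\2&4\end{pmatrix}.$$
Then
$$A_i\wedge B_i=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad C_i=\begin{pmatrix}0&0\\-3/2&0\end{pmatrix}.$$
At $v=(1,-2)^{\mathsf T}$, the quadratic forms of $A_i$, $A_i\wedge B_i$, and $C_i$ equal $0$, $-3$, and $3$. At $v\otimes v$, the uncorrected product of minima therefore takes the value $9$, which exceeds the value $0$ of $A_1\otimes A_2$. The operator $L$ takes the value $9-18=-9$.

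## V. Properties of QPP Mechanisms

### A. Convexity, Post-Processing, and Parallel Composability

The three properties say that privacy is retained when a mechanism is chosen at random, when its output is processed further, and when several mechanisms are run on independent inputs. We begin with an arbitrary measurement class, where only scalars are involved.

**Theorem 1 (General measurement classes; [5, Theorem 1]).**

1. *Convexity: If $\mathcal A_1,\dots,\mathcal A_k$ are $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M)$, then so is $\sum_ip_i\mathcal A_i$ for every probability vector $(p_i)_i$.*
2. *Post-processing: If $\mathcal A$ is $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M)$ and $\mathcal N$ is a channel, then $\mathcal N\circ\mathcal A$ is $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M')$ whenever $\mathcal N^\dagger(\mathcal M')\subseteq\mathcal M$.*
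3. *Parallel composability: If each $\mathcal A_i$ is $(\varepsilon_i,\delta_i)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\mathcal M_i)$, then $\bigotimes_{i=1}^k\mathcal A_i$ is $(\sum_i\varepsilon_i,\sum_i\delta_i)$-QPP in $(\mathcal S,\mathcal Q^{(k)},\Theta,\bigotimes_i\mathcal M_i)$. Here $\bigotimes_i\mathcal M_i$ consists of the products $\bigotimes_iM_i$ with $M_i\in\mathcal M_i$.*

*Proof.* For Item 1, average (1) over $i$. For Item 2, apply (1) to $M=\mathcal N^\dagger(M')$. For Item 3, let
$$a_i:=\operatorname{Tr}[M_i\mathcal A_i(\rho^{\mathcal R_i})],\qquad b_i:=e^{\varepsilon_i}\operatorname{Tr}[M_i\mathcal A_i(\rho^{\mathcal T_i})],\qquad \ell_i:=\min\{a_i,b_i\}.$$
Since $0\le\ell_i\le a_i\le1$, telescoping gives
$$\prod_ia_i-\prod_ib_i\le\prod_ia_i-\prod_i\ell_i\le\sum_i(a_i-\ell_i)\le\sum_i\delta_i .\qquad ∎$$

We now allow all measurements, including joint ones. The following statement contains [5, Theorem 2].

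**Theorem 2 (Properties of QPP against all measurements).**

1. *Convexity: Every mixture of mechanisms that are $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\bar{\mathcal M})$ is $(\varepsilon,\delta)$-QPP in that framework.*
2. *Post-processing: If $\mathcal A$ is $(\varepsilon,\delta)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\bar{\mathcal M})$, then so is $\mathcal N\circ\mathcal A$ for every channel $\mathcal N$.*
3. *Parallel composability: If each $\mathcal A_i$ is $(\varepsilon_i,\delta_i)$-QPP in $(\mathcal S,\mathcal Q,\Theta,\bar{\mathcal M})$, then $\bigotimes_{i=1}^k\mathcal A_i$ is QPP in $(\mathcal S,\mathcal Q^{(k)},\Theta,\bar{\mathcal M}^k)$ with parameters*
$$\Big(\sum_{i=1}^k\varepsilon_i,\ \ 1-\prod_{i=1}^k(1-\delta_i)\Big). \tag{4}$$

*In particular, $\mathcal A_1\otimes\mathcal A_2$ is QPP with both pairs of parameters given in [5]:*
$$\Big(\varepsilon_1+\varepsilon_2+\ln\frac1{(1-\delta_1)(1-\delta_2)},\ \ \sqrt{\delta_1(2-\delta_1)}+\sqrt{\delta_2(2-\delta_2)}\Big), \tag{5}$$
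$$\Big(\varepsilon_1+\varepsilon_2,\ \ \min\{\delta_1+e^{\varepsilon_1}\delta_2,\ \delta_2+e^{\varepsilon_2}\delta_1\}\Big), \tag{6}$$
*where (5) is vacuous if some $\delta_i=1$.*

*Proof.* Items 1 and 2 follow from Theorem 1, because $\mathcal N^\dagger$ is positive and unital and so maps measurement operators to measurement operators.

For Item 3, let $(\rho_i,\sigma_i)$ be $(\varepsilon_i,\delta_i)$-close for $i\in\{1,2\}$. By Proposition 1,
$$\operatorname{Tr}[\rho_i\wedge e^{\varepsilon_i}\sigma_i]\ge1-\delta_i\ge0 .$$
Apply Lemma 2 with $A_i=\rho_i$ and $B_i=e^{\varepsilon_i}\sigma_i$. It gives a common lower bound of $\rho_1\otimes\rho_2$ and $e^{\varepsilon_1+\varepsilon_2}\sigma_1\otimes\sigma_2$ with trace at least $(1-\delta_1)(1-\delta_2)$. By Proposition 1 again, $(\rho_1\otimes\rho_2,\sigma_1\otimes\sigma_2)$ is close with the parameters (4) for $k=2$. Induction extends this to $k$ pairs. Taking $\rho_i=\mathcal A_i(\rho^{\mathcal R_i})$ and $\sigma_i=\mathcal A_i(\rho^{\mathcal T_i})$ proves (4).

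For $k=2$, (4) implies $(\varepsilon_1+\varepsilon_2,\delta_1+\delta_2)$-QPP. This implies (5), since the logarithm is non-negative and $\delta_i\le\sqrt{\delta_i(2-\delta_i)}$. It also implies (6), since $e^{\varepsilon_i}\ge1$. ∎

**Remark 1 (Comparison to existing proofs).** The proof of (5) in [5] uses semi-definite programs for two divergences, the construction of a smoothed state, Uhlmann's theorem, a Fuchs–van de Graaf inequality, and subadditivity of the smooth max-relative entropy. A separate argument gives (6). Substituting the smoothing lemma of [8] improves the constants, but keeps this outline and the square-root loss in $\delta$.

The proof of (4) in [10] has four steps:

1. A common PSD part is removed from $A$ and $B$, so that the remaining ranges intersect trivially.
2. The operators are split into rank-one pairs aligned with the spectral subspaces of $A-B$ [10, Lemma 3.5].
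3. The rank-one case is proved separately [10, Lemma 3.4].
4. The pieces are recombined by super-additivity [10, Lemma 3.3].

The expansion in Lemma 2 replaces all four steps and makes no distinction by rank or support. Together with Lemma 1, it also gives the general inequality of [10, Theorem 3.6],
$$\operatorname{Tr}[(A_1\otimes A_2)\wedge(B_1\otimes B_2)]\ge\operatorname{Tr}[A_1\wedge B_1]\,\operatorname{Tr}[A_2\wedge B_2], \tag{7}$$
with (2) as a closed-form certificate.

### B. Adaptive Composability

In the adaptive setting of [5], the output of $\mathcal A_1$ enters an instrument $\{\mathcal E_y\}_{y\in\mathcal Y}$, that is, a finite family of completely positive maps whose sum preserves trace. The outcome $y$ selects the second mechanism $\mathcal A_2^y$. The composed mechanism is
$$\omega_1\otimes\omega_2\ \mapsto\ \sum_{y\in\mathcal Y}|y\rangle\langle y|\otimes\mathcal E_y(\mathcal A_1(\omega_1))\otimes\mathcal A_2^y(\omega_2). \tag{8}$$
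Proposition 3 of [5] gives the parameters $(\varepsilon_1+\varepsilon_2,\ \delta_2+|\mathcal Y|\delta_1)$ against product measurements, and larger measurement classes are left there for future work. Lemma 2 removes both the restriction and the factor $|\mathcal Y|$. One could equally deduce this from (7).

**Proposition 2 (Adaptive composition against all measurements).** *In $(\mathcal S,\mathcal Q,\Theta,\bar{\mathcal M})$, let $\mathcal A_1$ be $(\varepsilon_1,\delta_1)$-QPP and let every $\mathcal A_2^y$ be $(\varepsilon_2,\delta_2)$-QPP. Then (8) is $(\varepsilon_1+\varepsilon_2,\ \delta_1+\delta_2-\delta_1\delta_2)$-QPP for $\mathcal Q^{(2)}$, against all measurements on its output.*

*Proof.* Fix an admissible pair for each input, and let $(\rho_1,\sigma_1)$ and $(\rho_2^y,\sigma_2^y)$ be their images under $\mathcal A_1$ and $\mathcal A_2^y$. Set
$$m_y:=\operatorname{Tr}[\mathcal E_y(\rho_1)\wedge e^{\varepsilon_1}\mathcal E_y(\sigma_1)].$$
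Both $0$ and $\mathcal E_y(\rho_1\wedge e^{\varepsilon_1}\sigma_1)$ are common lower bounds of $\mathcal E_y(\rho_1)$ and $e^{\varepsilon_1}\mathcal E_y(\sigma_1)$. Lemma 1 therefore gives $m_y\ge0$ and
$$\sum_ym_y\ge\operatorname{Tr}[\rho_1\wedge e^{\varepsilon_1}\sigma_1]\ge1-\delta_1 .$$
By Lemma 2, the operators $\mathcal E_y(\rho_1)\otimes\rho_2^y$ and $e^{\varepsilon_1+\varepsilon_2}\mathcal E_y(\sigma_1)\otimes\sigma_2^y$ have a common lower bound $L^y$ with $\operatorname{Tr}[L^y]\ge m_y(1-\delta_2)$. The operator $\sum_y|y\rangle\langle y|\otimes L^y$ then has trace at least $(1-\delta_1)(1-\delta_2)$, and it verifies Item 3 of Proposition 1 for the two outputs of (8). ∎

## VI. Concluding Remarks and Future Directions

The classical proof of composition, which multiplies two minima, works for quantum states once a traceless term is subtracted. This gives composability of QPP against joint measurements, with the optimal $\delta$, from one operator inequality.

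Our argument keeps the total $\varepsilon$ equal to $\sum_i\varepsilon_i$. It would be interesting to find equally explicit lower bounds for advanced composition, where a smaller $\varepsilon$ is traded for a larger $\delta$.

## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. Theory of Cryptography Conf.*, 2006.

[2] D. Kifer and A. Machanavajjhala, "Pufferfish: A framework for mathematical privacy definitions," *ACM Trans. Database Syst.*, vol. 39, no. 1, 2014.

[3] L. Zhou and M. Ying, "Differential privacy in quantum computation," in *Proc. IEEE Computer Security Foundations Symp.*, 2017.

[4] C. Hirche, C. Rouzé, and D. Stilck França, "Quantum differential privacy: An information theory perspective," *IEEE Trans. Inf. Theory*, vol. 69, no. 9, 2023, arXiv:2202.10717.

[5] T. Nuradha, Z. Goldfeld, and M. M. Wilde, "Quantum pufferfish privacy: A flexible privacy framework for quantum systems," arXiv:2306.13054, 2023.

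[6] N. Datta and F. Leditzky, "Second-order asymptotics for source coding, dense coding, and pure-state entanglement conversions," *IEEE Trans. Inf. Theory*, vol. 61, no. 1, 2015.

[7] N. Datta and R. Renner, "Smooth Rényi entropies and the quantum information spectrum," arXiv:0801.0282, 2008.

[8] B. Regula, L. Lami, and N. Datta, "Tight relations and equivalences between smooth relative entropies," arXiv:2501.12447, 2025.

[9] D. Alabi and T. Nuradha, "When does quantum differential privacy compose?" arXiv:2601.00337, 2026.

[10] T. Nuradha, S. Bhalerao, C. Hirche, M. M. Wilde, and M. Xu, "Super-multiplicativity of the noncommutative minimum and applications to quantum privacy and hypothesis testing," arXiv:2611.30038, 2026.

[11] C. W. Helstrom, *Quantum Detection and Estimation Theory*. Academic Press, 1976.

[12] H. P. Yuen, R. S. Kennedy, and M. Lax, "Optimum testing of multiple hypotheses in quantum detection theory," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

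[13] K. M. R. Audenaert and M. Mosonyi, "Upper bounds on the error probabilities and asymptotic error exponents in quantum multiple state discrimination," *J. Math. Phys.*, vol. 55, 102201, 2014.
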